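# Convergent Training of Risk-Averse Collaborative Agents via a Hidden Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic risk aversion trains each collaborative agent against an adversary that is penalized for straying from the agent's partner. Existing convergence proofs for this kind of training rest on monotonicity or related conditions, which exclude the competing conventions that motivate it. We show that two agents need no such condition. In every two-player collaborative game, the risk-averse quantal response equilibria (RQE) correspond to the critical points of a potential defined on the *adversaries'* strategies. Tabular Strategically Risk-Averse Policy Optimization (SRPO) is a momentum method for this potential. It converges to an RQE from every initialization, for every risk aversion $\tau>0$ and entropy coefficient $\epsilon>0$. The iteration bound is polynomial, does not depend on the number of actions, and needs no separation of timescales. We also determine how well independent runs collaborate: the worst-case drop from risk-adjusted training value to cross-play is exactly $\min\{1,(\epsilon\tau)^{-2}\}$ times the reward range. With three agents, approximating an RQE is PPAD-hard for every $\epsilon,\tau>0$, even when all payoffs are identical. Sharing adversaries among the agents changes the equilibrium concept and restores convergence for teams of any size.

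## 1 Introduction

Agents that are trained together often fail with a new partner. They settle on arbitrary conventions, or one learns to free-ride on the other. Qu, Zhang, Lanzetti and Mazumdar [1] proposed *strategic risk aversion* as a remedy. Their algorithm, SRPO, trains each agent against an adversary that takes its partner's seat and pays a KL penalty for deviating from that partner. They report improved cross-play on tasks ranging from gridworlds to language-model debate.

Whether this procedure converges is a basic question. Risk-neutral learning in a collaborative game climbs a potential. SRPO appears to destroy that structure, since it couples several zero-sum contests, and learning in such systems can cycle. The guarantee in [1] applies only when the entropy coefficient is at least of the order of the payoff range times the number of actions. Policies are then close to uniform and the equilibrium is unique. The theory in [1] also gives no bound on cross-play, the quantity that SRPO is meant to improve.

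We find that the potential survives, but it belongs to the adversaries. At equilibrium, an adversary's KL penalty is proportional to its regret in the original game, played against the *other adversary*. The two adversaries never interact during training, yet they end up collaborating with each other. The agents supply momentum by remembering how the adversaries have played.

**Contributions:**

- **A hidden potential (Theorem 4.1):** The RQE of a two-player collaborative game are in bijection with the critical points of an explicit function.
- **Global convergence (Theorem 4.2):** Our main result is that tabular SRPO converges to a single RQE for all $\epsilon,\tau>0$. Its equilibrium gaps are summable, with a dimension-free polynomial bound.
- **A sharp cross-play guarantee (Theorem 4.4):** Independent runs lose at most $\min\{1,(\epsilon\tau)^{-2}\}$ relative to their risk-adjusted training value. This is optimal for every value of $\epsilon\tau$.
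- **Larger teams (Theorems 5.1 and 5.2):** Any positive risk aversion makes three-player identical-interest games PPAD-hard. A variant of SRPO with one adversary per seat converges for any number of players.

## 2 Related Work

RQE were introduced by Mazumdar, Panaganti and Shi [2], who proved tractability under a convexity condition linking the risk penalty to the regularizer. Zhang and Mazumdar [3] obtain monotonicity when $16\epsilon_1\epsilon_2\tau_1\tau_2>1$, for KL paired with a log-barrier or reverse KL paired with entropy. Later convergence results in preference learning [4] and control [5] also rely on monotonicity or contraction.

SRPO pairs KL with entropy. For this pair, [1, Appendix C] proves that projected gradient play converges if $4\epsilon\tau\underline\delta>1$. Here $\underline\delta\le e^{-\tau S}/A$ in a game with $A$ actions and payoff range $S$. Since $\tau e^{-\tau S}\le 1/(eS)$, the condition forces $\epsilon>eAS/4$. The guarantees in [1–3] cover general-sum games and restrict the parameters. Ours covers collaborative games at all parameters, including those with many equilibria.

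Cross-play is the standard criterion in zero-shot coordination [6]. Forkel et al. [7] prove that independent runs agree above a game-dependent entropy threshold. Our cross-play bound allows arbitrarily little entropy and does not require the runs to agree.

Several of our tools come from elsewhere. Entropy-regularized learning in risk-neutral potential games is analyzed in [8, 9]. The view of momentum as a mirror step coupled to an averaging step appears in [10, 11], and storage functions related to our energy appear in the passivity analysis of population games [12]. Convergence to a single point follows the Łojasiewicz method [13, 14]. Replacing independent opponents by their value functions is familiar from two-team games [15], whose complexity is studied further in [16]. Our hard instances have a single team and are built from Pure-Circuit [17].

## 3 Problem Setup

There are $N\ge2$ players with finite action sets $\mathcal A_i$ and utilities $u_i(a)=R(a)-c_i(a_i)$. The shared reward $R$ and the private costs $c_i$ take values in $[0,1]$, except in Theorem 5.1. This is a normalization: dividing payoffs by $B$ replaces $(\epsilon,\tau)$ by $(\epsilon/B,\tau B)$ and preserves $\epsilon\tau$. We extend $R$ multilinearly and write $U_i(x)=R(x)-\langle c_i,x_i\rangle$.

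**Strategies and entropy.** Player $i$ chooses from a set $X_i$, the intersection of $\Delta(\mathcal A_i)$ with an affine subspace. We fix a fully supported $\mu_i\in X_i$ and put $H_i(q)=\mathrm{KL}(q,\mu_i)$ and $X=\prod_iX_i$. In a matrix game, $X_i=\Delta(\mathcal A_i)$ and $\mu_i$ is uniform, so $H_i$ is the negative entropy up to a constant.

This setting also includes finite-horizon problems in which each agent controls and observes its own independent process, while $R$ depends arbitrarily on all trajectories. There $\mathcal A_i$ is the set of possible trajectories of agent $i$, and $X_i$ is the set of their attainable laws. By the chain rule, $\mathrm{KL}$ is then the expected sum of per-step divergences between policies.

**Risk aversion.** Following [1, 2], for $\epsilon,\tau>0$ let
$$
U_i^{\tau}(x)=\min_{p}\Big\{U_i(x_i,p)+\tfrac1\tau \mathrm{KL}(p,x_{-i})\Big\},\qquad U_i^{\tau,\epsilon}(x)=U_i^\tau(x)-\epsilon H_i(x_i).
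$$
For $N=2$, the adversary $p$ ranges over $X_{-i}$. For $N\ge3$, we use this definition only in matrix games, where $p$ ranges over $\Delta(\mathcal A_{-i})$.

**Definition 3.1.** The *gap* of a profile is
$$
\mathrm{Gap}(x)=\sum_i\Big[\max_{q\in X_i}U_i^{\tau,\epsilon}(q,x_{-i})-U_i^{\tau,\epsilon}(x)\Big].
$$
An *RQE* is a profile with zero gap.

**Tabular SRPO.** Let $N=2$, and let $y_j\in X_j$ be the adversary in seat $j$, so that agent $i$ trains against $y_{-i}$. The reward vector seen by this adversary is $s_j(x,y)=R(\cdot,x_{-j})$. The argument $y$ will matter only in Section 5.

We instantiate the meta-algorithm of [1] with exact KL-proximal steps. Given step sizes $\alpha,\eta\in(0,1]$, all four learners update simultaneously:
$$
\begin{aligned}
x_i^{t+1}&=\arg\max_{q\in X_i}\Big\{U_i(q,y^t_{-i})-\epsilon H_i(q)-\tfrac{\epsilon(1-\alpha)}{\alpha}\mathrm{KL}(q,x_i^t)\Big\},\\
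y_j^{t+1}&=\arg\min_{q\in X_j}\Big\{\langle s_j(x^t,y^t),q\rangle+\tfrac1\tau \mathrm{KL}(q,x_j^t)+\tfrac{1-\eta}{\tau\eta}\mathrm{KL}(q,y_j^t)\Big\}.
\end{aligned}
$$
Define
$$
\sigma_i(\theta_i)=\arg\max_{q\in X_i}\{\langle\theta_i,q\rangle-H_i(q)\},\qquad \ell_i(y)=\tfrac1\epsilon\big(R(\cdot,y_{-i})-c_i\big).
$$
By Lemma A.1(b), the iterates are $x^t=\sigma(\theta^t)$ and $y^t=\sigma(\phi^t)$, where
$$
\theta^{t+1}=(1-\alpha)\theta^t+\alpha\,\ell(y^t),\qquad
\phi^{t+1}=(1-\eta)\phi^t+\eta\big(\theta^t-\tau s(x^t,y^t)\big). \tag{1}
$$
In a matrix game $\sigma_i$ is the softmax, and (1) is natural policy gradient. The initial logits $\theta^0,\phi^0$ are arbitrary, and $M$ denotes their largest absolute entry. Throughout,
$$
L=(N-1)(1+\tau)(1+1/\epsilon).
$$

## 4 "Hidden-Potential" Theorems for Strategic Risk Aversion

In this section $N=2$. We first identify the potential, then use it to analyze training, and finally compare the outcomes of independent runs.

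### 4.1 The Adversaries Share a Potential

Let $b_i(y)=\sigma_i(\ell_i(y))$ be agent $i$'s regularized best response to $y_{-i}$, with value
$$
V_i(y)=\max_{q\in X_i}\{U_i(q,y_{-i})-\epsilon H_i(q)\}.
$$
We define the potential for general $N$, since we reuse it in Section 5:
$$
\Psi(y)=R(y)-\sum_i\big(\langle c_i,y_i\rangle+\epsilon H_i(y_i)\big)-\frac{\epsilon\tau}{N-1}\sum_iV_i(y). \tag{2}
$$
A *critical point* is a fully supported $y\in X$ at which the derivative of $\Psi$ along $X$ vanishes.

**Theorem 4.1 (hidden potential).** *In every two-player collaborative game, $y\mapsto b(y)$ is a bijection from the critical points of $\Psi$ to the RQE. Its inverse sends an RQE to its pair of worst-case adversaries.*

The proof is in Appendix A. It rests on the identity
$$
\epsilon\,\mathrm{KL}(q,b_j(y))=V_j(y)-\big[U_j(q,y_{-j})-\epsilon H_j(q)\big].
$$
Staying close to agent $j$ is thus the same as playing well with agent $j$'s adversary. The first two terms of (2) are the usual potential of that game. The last term rewards the adversaries for being difficult partners.

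### 4.2 SRPO Converges at Every Degree of Risk Aversion

Theorem 4.1 does not by itself give convergence. The agents do not best respond during training, and $\Psi$ is generally not concave. Nevertheless, one small step size suffices.

**Theorem 4.2 (global convergence).** *Consider any two-player collaborative game and any $\epsilon,\tau>0$. If $\min\{\alpha,\eta\}\le 1/(6L)$, then from every initialization the iterates of (1) converge to $(b(y^\star),y^\star)$ for a critical point $y^\star$ of $\Psi$. In particular, $x^t$ converges to an RQE. Moreover,*
$$
\sum_{t=0}^\infty \mathrm{Gap}(x^t)\le \frac{2900\,(\epsilon+\epsilon^{-1})(1+M)^2L^4}{\min\{\alpha,\eta\}}.
$$

The ratio of the step sizes is unrestricted. The theorem covers best-responding adversaries ($\eta=1$), best-responding agents ($\alpha=1$), and equal step sizes. The average gap over $T$ iterations is $O(1/T)$, regardless of the number of actions. Remark B.4 gives a version for sampled or rounded updates.

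To see the mechanism, let $z^t$ be the exponential average of the adversaries' past strategies. With two players $\ell$ is affine, so $\theta^t=\ell(z^t)$ up to a geometrically decaying term. Write $\Psi/\epsilon=f-\sum_iH_i$. Apart from that decaying term, (1) becomes
$$
z^{t+1}=(1-\alpha)z^t+\alpha\,\sigma(\phi^t),\qquad \phi^{t+1}=(1-\eta)\phi^t+\eta\nabla f(z^t).
$$
This is a mirror version of the heavy-ball method. The proof in Appendix B tracks its energy, with the KL divergence between $z$ and $y$ serving as the kinetic term.

**Example 4.3.** In the free-riding game of [1, Section 4.2], the team earns $1$ if at least one player works, and working costs $0.4$. Let $q_j$ be the probability that adversary $j$ shirks. Up to a constant,
$$
\Psi=-q_1q_2+\sum_j\Big[0.4\,q_j-\epsilon H_j(y_j)-\epsilon^2\tau\log\big(e^{0.6/\epsilon}+e^{(1-q_j)/\epsilon}\big)\Big].
$$
The term $-q_1q_2$ favors unequal effort, and risk aversion opposes it by adding concavity. For $\epsilon=0.2$ and small $\tau$, [1] finds three RQE, so no strict monotonicity argument can apply. Theorem 4.2 applies for every $\tau$.

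### 4.3 The Training Value Certifies Cross-Play

Two runs of SRPO may reach different RQE $x$ and $x'$. Define player 1's average *training value* and *cross-play performance* by
$$
\mathrm{TV}=\tfrac12\big[U_1^\tau(x)+U_1^\tau(x')\big],\qquad \mathrm{CP}=\tfrac12\big[U_1(x_1,x_2')+U_1(x_1',x_2)\big].
$$
The training value is at least the average return against the final adversaries, which is observed during training. Player 2 is treated symmetrically.

**Theorem 4.4 (sharp cross-play guarantee).** *Let $\kappa=\epsilon\tau$. Any two RQE of a two-player collaborative game satisfy*
$$
\mathrm{CP}\ge \mathrm{TV}-\min\{1,\kappa^{-2}\}.
$$
*For every $\kappa>0$, the supremum of $\mathrm{TV}-\mathrm{CP}$ over games, pairs of RQE, and parameters with $\epsilon\tau=\kappa$ equals $\min\{1,\kappa^{-2}\}$.*

The proof is in Appendix C. Together with Theorem 4.2, this gives a guarantee for the limits of any two runs. The loss is quadratic in $1/\kappa$ because both agents are robust: each contributes one factor.

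The theorem also identifies a threshold. If $\epsilon\tau\le1$, a training value near $1$ is compatible with cross-play near $0$. The main experiments of [1] lie in this range, so a worst-case bound of this kind cannot explain their success.

## 5 Algorithm Design for Larger Teams

With three players, each adversary controls two seats, and the identity behind Theorem 4.1 no longer produces a common objective. We show that a better algorithm is unlikely to overcome this, and then modify the adversaries.

### 5.1 A Third Player Makes RQE Intractable

**Theorem 5.1 (risk makes teams hard).** *Fix any $\epsilon,\tau>0$. Consider three-player matrix games with no private costs, $A$ actions per player, and an integer reward with $|R|\le A$. Finding a profile with $\mathrm{Gap}(x)\le A^{-4}$ in such games is PPAD-hard.*

The same problem is solvable in polynomial time with two players (Remark B.4) or without risk aversion [9]. After normalization, the theorem shows hardness at every fixed value of $\epsilon\tau$, however large.

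The proof is in Appendix D. Each player fears a different rare event, triggered jointly by the other two, and its adversary concentrates on that event. The three players therefore respond to three different parts of the reward table, which is enough to simulate conflicting interests.

### 5.2 Sharing the Adversaries Restores Convergence

We now keep one adversary $y_j\in X_j$ per *seat* and share it among the other agents. Agent $i$ maximizes $U_i(x_i,y_{-i})-\epsilon H_i(x_i)$. Adversary $j$ minimizes
$$
\frac1{N-1}\sum_{i\ne j}R(x_i,y_{-i})+\frac1\tau\mathrm{KL}(y_j,x_j).
$$
We call this $2N$-player game the *shared-adversary game*. It differs from the policy sharing in [1], which places one adversary among otherwise ordinary agents. Its proximal updates are again (1), with
$$
s_j(x,y)(a)=\frac1{N-1}\sum_{i\ne j}R(x_i,a,y_{-ij}), \tag{3}
$$
where $a$ is played in seat $j$ and $y_{-ij}$ fills the remaining seats. For $N=2$ this is SRPO.

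**Theorem 5.2 (convergence for any team size).** *Consider any $N$-player collaborative game and any $\epsilon,\tau>0$. If $\eta\le\alpha/(14L)$, then from every initialization the iterates converge to a Nash equilibrium $(b(y^\star),y^\star)$ of the shared-adversary game, where $y^\star$ is a critical point of $\Psi$. The best-response gains, summed over all $2N$ learners and all iterations, are at most*
$$
1450\,N(\epsilon+\tau^{-1})(1+M)^2L^4/\eta .
$$

The proof is in Appendix B. For $N\ge3$ the limit is in general not an RQE.

## 6 Conclusion

For two collaborative agents, strategic risk aversion preserves the potential structure that makes learning converge, and the product $\epsilon\tau$ determines its worst-case cross-play guarantee. With three agents the original equilibrium concept becomes intractable, while shared adversaries keep training convergent. It remains open whether shared adversaries also give a cross-play guarantee in large teams.

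## A Proof of Theorem 4.1

### A.1 Preliminaries

We work with general $N$ and with $s$ given by (3). For tuples of vectors, we use the dual norms
$$
\|v\|=\Big(\sum_i\|v_i\|_1^2\Big)^{1/2},\qquad \|v\|_*=\Big(\sum_i\|v_i\|_\infty^2\Big)^{1/2}.
$$
On tuples, $H$, $\mathrm{KL}$ and inner products are summed over players. Pinsker's inequality then reads $\mathrm{KL}(q,q')\ge\frac12\|q-q'\|^2$. Let $\Lambda(\theta)=\max_{q\in X}\{\langle\theta,q\rangle-H(q)\}$. The following standard facts also hold for each player separately.

**Lemma A.1.** *For all $\theta,\theta'$ and all $q\in X$:*

(a) *$\sigma(\theta)$ has full support. A fully supported $q$ equals $\sigma(\theta)$ if and only if $\theta-\log(q/\mu)$ is orthogonal to $X-X$. The function $\Lambda$ is real analytic, and $\nabla\Lambda=\sigma$.*

(b) $\mathrm{KL}(q,\sigma(\theta))=H(q)+\Lambda(\theta)-\langle\theta,q\rangle$.

(c) $\langle\theta-\theta',\sigma(\theta)-q\rangle=\mathrm{KL}(q,\sigma(\theta))-\mathrm{KL}(q,\sigma(\theta'))+\mathrm{KL}(\sigma(\theta),\sigma(\theta'))$.

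(d) $\|\sigma(\theta)-\sigma(\theta')\|\le\|\theta-\theta'\|_*$ *and* $\mathrm{KL}(\sigma(\theta),\sigma(\theta'))\le\frac12\|\theta-\theta'\|_*^2$.

*Proof.* At a point with a zero coordinate, $H$ has slope $-\infty$ in the direction of $\mu$. The maximizer is therefore fully supported, and the orthogonality in (a) is its first-order condition. The Hessian of $H$ is positive definite, so $\sigma$ and $\Lambda$ are analytic by the implicit function theorem. The envelope theorem gives $\nabla\Lambda=\sigma$.

Write $p=\sigma(\theta)$ and $p'=\sigma(\theta')$. We have $\mathrm{KL}(q,p)=H(q)-H(p)-\langle\log(p/\mu),q-p\rangle$. By (a) we may replace $\log(p/\mu)$ by $\theta$, which gives (b). Three applications of (b) give (c).

Taking $q=p'$ in (c) gives $\mathrm{KL}(p,p')+\mathrm{KL}(p',p)\le\|\theta-\theta'\|_*\|p-p'\|$. Applying Pinsker's inequality to both terms gives the first claim of (d). Applying it to the second term only gives
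$$
\mathrm{KL}(p,p')\le\|\theta-\theta'\|_*\|p-p'\|-\tfrac12\|p-p'\|^2\le\tfrac12\|\theta-\theta'\|_*^2.\qquad\square
$$

Set $F=\Psi/\epsilon$ and $f=F+H$.

**Lemma A.2.** *For profiles in $X$,*
$$
\|\ell(y)-\ell(y')\|_*\le\tfrac{N-1}{\epsilon}\|y-y'\|,\qquad \|s(x,y)-s(x',y')\|_*\le\|x-x'\|+(N-2)\|y-y'\|.
$$
*Moreover, $\nabla f(y)=\ell(y)-\tau s(b(y),y)$. This gradient is $L$-Lipschitz and satisfies $\|\nabla f\|_*\le\sqrt N L$.*

*Proof.* Changing one argument of $R$ from $q$ to $q'$ changes its value by at most $\|q-q'\|_1$. Writing $\Delta$ for differences, we obtain
$$
\|\Delta\ell_j\|_\infty\le\frac1\epsilon\sum_{k\ne j}\|\Delta y_k\|_1,\qquad
\|\Delta s_j\|_\infty\le\frac1{N-1}\sum_{k\ne j}\big(\|\Delta x_k\|_1+(N-2)\|\Delta y_k\|_1\big).
$$
The map $w\mapsto(\sum_{k\ne j}w_k)_j$ has Euclidean operator norm $N-1$, which gives both inequalities.

The function $V_i=\epsilon\Lambda_i\circ\ell_i$ does not depend on $y_i$. For $j\ne i$, its gradient in $y_j$ is $R(b_i(y),\cdot,y_{-ij})$. Substituting into (2) gives the formula for $\nabla f$. By Lemma A.1(d), its Lipschitz constant is at most $(1+\tau)(N-1)/\epsilon+\tau(N-2)\le L$. Each of its entries is at most $1/\epsilon+\tau\le L$ in absolute value. $\square$

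### A.2 Critical Points and Equilibria

By Lemma A.1(a), $y$ is critical if and only if $y=\sigma(\nabla f(y))$. By Lemma A.2, this holds if and only if there is an $x$ with
$$
x=\sigma(\ell(y)),\qquad y=\sigma\big(\ell(y)-\tau s(x,y)\big). \tag{4}
$$
The first equation says that every agent best responds to the adversaries. If $x_j=\sigma_j(\theta_j)$, then Lemma A.1(b) gives, for any vector $r$,
$$
\arg\min_{q\in X_j}\Big\{\langle r,q\rangle+\tfrac1\tau\mathrm{KL}(q,x_j)\Big\}=\sigma_j(\theta_j-\tau r). \tag{5}
$$
Given the first equation, the second therefore says that every adversary best responds. Thus, for every $N$, the Nash equilibria of the shared-adversary game are exactly the pairs $(b(y),y)$ with $y$ critical.

Now let $N=2$. We argue as in [2, Proposition 1]. The pair $(x,y)$ is such an equilibrium exactly when, for each $i$, $(x_i,y_{-i})$ is a saddle point of
$$
(q,p)\mapsto U_i(q,p)-\epsilon H_i(q)+\tfrac1\tau\mathrm{KL}(p,x_{-i}).
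$$
This function is continuous and concave-convex on the compact convex set $X_i\times\{p\in X_{-i}:p\ll x_{-i}\}$. By the minimax theorem, $x_i$ belongs to a saddle point exactly when it maximizes $U_i^{\tau,\epsilon}(\cdot,x_{-i})$. Strict convexity in $p$ shows that $x$ determines $y$. This proves Theorem 4.1. $\square$

## B Proofs of Theorems 4.2 and 5.2

We prove one statement that implies both theorems. Define the adversaries' target $g^t$ and the residual $\rho_t$ by
$$
g^t=\theta^t-\tau s(x^t,y^t),\qquad \rho_t^2=\|\ell(y^t)-\theta^t\|_*^2+\|g^t-\phi^t\|_*^2 .
$$

**Theorem B.1.** *Suppose either that $N=2$ and $\min\{\alpha,\eta\}\le1/(6L)$, or that $\eta\le\alpha/(14L)$. Then $(x^t,y^t)\to(b(y^\star),y^\star)$ for a critical point $y^\star$ of $\Psi$, and*
$$
\sum_{t\ge0}\rho_t^2\le \frac{2900\,N(1+M)^2L^4}{\min\{\alpha,\eta\}}.
$$

### B.1 The Energy Inequality

Let $z^0=y^0$, $d^t=\alpha(y^t-z^t)$ and $z^{t+1}=z^t+d^t$. Define
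$$
e^t=\theta^t-\ell(z^t),\qquad \xi^t=g^t-\nabla f(z^t),\qquad v^t=\nabla f(z^t)-\phi^t .
$$
Put $\Gamma=1/\alpha+1/\eta-1$ and $m=\alpha(1-\eta)/\eta$. Then
$$
1+m=\alpha\Gamma,\qquad \max\{1/\alpha,1/\eta\}\le\Gamma\le2/\min\{\alpha,\eta\}.
$$
The energy is
$$
E_t=F(z^{t+1})-m\,\mathrm{KL}(z^{t+1},y^t).
$$

**Lemma B.2.** *For $t\ge1$,*
$$
E_t-E_{t-1}\ge\frac{\Gamma-L}{2}\|d^t\|^2-\big(L\|d^{t-1}\|+\|\xi^{t-1}\|_*\big)\|d^t\|.
$$

*Proof.* Let $\delta_t=\mathrm{KL}(z^t,y^t)-\mathrm{KL}(z^{t+1},y^t)$. Convexity and Pinsker's inequality give
$$
\delta_t\ge\alpha\,\mathrm{KL}(z^t,y^t)\ge\|d^t\|^2/(2\alpha).
$$
By Lemma A.1(b), $H(z^t)-H(z^{t+1})=\delta_t-\langle\phi^t,d^t\rangle$. Since $f$ is $L$-smooth,
$$
F(z^{t+1})-F(z^t)\ge\delta_t+\langle\nabla f(z^t)-g^{t-1},d^t\rangle+\langle g^{t-1}-\phi^t,d^t\rangle-\tfrac L2\|d^t\|^2 .
$$
The first inner product is at least $-(L\|d^{t-1}\|+\|\xi^{t-1}\|_*)\|d^t\|$. For the second, (1) gives $g^{t-1}-\phi^t=\frac{1-\eta}{\eta}(\phi^t-\phi^{t-1})$. Hence, by Lemma A.1(c),
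$$
\langle g^{t-1}-\phi^t,d^t\rangle=m\langle\phi^t-\phi^{t-1},y^t-z^t\rangle\ge m\big[\mathrm{KL}(z^t,y^t)-\mathrm{KL}(z^t,y^{t-1})\big].
$$
In the resulting bound on $E_t-E_{t-1}$, the KL terms add up to $(1+m)\delta_t\ge\frac\Gamma2\|d^t\|^2$. $\square$

Fix a window $t\le k\le T$. Write $[\![u]\!]=(\sum_{k=t}^T\|u^k\|^2)^{1/2}$, using $\|\cdot\|$ for $d$ and $\|\cdot\|_*$ for the other vector sequences. Let $\chi=0$ if $N=2$, and $\chi=1$ otherwise.

**Lemma B.3.** *Under the hypothesis of Theorem B.1, on every window,*
$$
\max\{[\![e]\!],[\![\xi]\!]\}\le(1+\tau)\sqrt\Gamma\,\|e^t\|_*+\tfrac{2\chi L}{\alpha}[\![d]\!], \tag{6}
$$
$$
[\![v]\!]\le\sqrt\Gamma\,\|v^t\|_*+[\![\xi]\!]+L\Gamma[\![d]\!], \tag{7}
$$
$$
\tfrac\Gamma4[\![d]\!]^2\le E_T-E_t+\tfrac\Gamma2\|d^t\|^2+(1+\tau)\sqrt\Gamma\,\|e^t\|_*[\![d]\!]. \tag{8}
$$

*Proof.* Suppose nonnegative numbers satisfy $u_{k+1}\le(1-\beta)u_k+w_k$ with $\beta\in(0,1]$. Unrolling the recursion and applying Young's convolution inequality gives
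$$
[\![u]\!]\le u_t/\sqrt\beta+[\![w]\!]/\beta. \tag{9}
$$

By (1),
$$
e^{k+1}=(1-\alpha)e^k+\big[(1-\alpha)\ell(z^k)+\alpha\ell(y^k)-\ell(z^{k+1})\big].
$$
For $N=2$ the bracket vanishes, because $\ell$ is affine. In general its norm is at most $2(N-1)\|d^k\|/\epsilon$, by Lemma A.2.

Next, $\xi^k=e^k-\tau[s(x^k,y^k)-s(b(z^k),z^k)]$ and $\|x^k-b(z^k)\|\le\|e^k\|_*$. Therefore
$$
\|\xi^k\|_*\le(1+\tau)\|e^k\|_*+\tau(N-2)\|d^k\|/\alpha .
$$
Applying (9) to $e$ gives (6), since $2(1+\tau)(N-1)/\epsilon+\tau(N-2)\le2L$.

Inequality (7) follows from (9) and the recursion
$$
v^{k+1}=(1-\eta)v^k-\eta\xi^k+\nabla f(z^{k+1})-\nabla f(z^k).
$$

Finally, we sum Lemma B.2 over $t<k\le T$ and use Cauchy–Schwarz:
$$
E_T-E_t\ge\tfrac{\Gamma-3L}{2}[\![d]\!]^2-\tfrac\Gamma2\|d^t\|^2-[\![\xi]\!][\![d]\!].
$$
Either step-size condition implies $3L/2+2\chi L/\alpha\le\Gamma/4$. Substituting (6) gives (8). $\square$

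### B.2 Proof of Theorem B.1

**Step 1: Summable residuals.** Take $t=0$ and $Q=\sqrt N(1+M)L$. Then $d^0=0$ and $E_0=F(y^0)$. Also $(1+\tau)\|e^0\|_*\le Q$ and $\|v^0\|_*\le Q$.

The set $X$ has diameter at most $2\sqrt N$, so $f$ varies by at most $2NL$ on it. Since $\mu=\sigma(0)$, Lemma A.1(d) gives $H(y^0)\le NM^2/2$. Using $E_T\le\max_X f$, we get
$$
E_T-E_0\le2NL+NM^2/2\le2Q^2 .
$$
By (8), $w=\sqrt\Gamma[\![d]\!]$ satisfies $w^2/4\le2Q^2+Qw$, so $w\le6Q$. Inequalities (6) and (7), with $L\ge1$, now give
$$
[\![e]\!],[\![\xi]\!]\le13LQ\sqrt\Gamma,\qquad [\![v]\!]\le20LQ\sqrt\Gamma .
$$
We have $\|\ell(y^k)-\theta^k\|_*\le L\|d^k\|/\alpha+\|e^k\|_*$ and $g^k-\phi^k=\xi^k+v^k$. Hence
$$
\sum_{k\le T}\rho_k^2\le(19^2+33^2)L^2Q^2\Gamma=1450\,L^2Q^2\Gamma .
$$
Letting $T\to\infty$ proves the stated bound.

**Step 2: Convergence of the energy.** Put
$$
\omega_t^2=\|d^t\|^2+\|e^t\|_*^2+\|v^t\|_*^2,\qquad S_t=\sum_{k\ge t}\omega_k^2 .
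$$
Step 1 shows that $S_0<\infty$. Below, $C$ denotes constants that do not depend on $t$.

The logits in (1) are bounded, because they are convex combinations of bounded vectors. All coordinates of $y^t$, and hence of $z^t$, are therefore bounded away from zero. In particular, $\mathrm{KL}(z^{t+1},y^t)\le C\omega_t^2$.

By Lemma A.1(a), the gradient $\nabla_XF(z^{t+1})$ along $X$ is the orthogonal projection of
$$
v^t+\nabla f(z^{t+1})-\nabla f(z^t)+\log(y^t/z^{t+1})
$$
onto the span of $X-X$. Its norm is thus at most $C\omega_t$.

The sequence $E_t$ is bounded above. By Lemma B.2 and Step 1, the negative parts of its increments are summable. So $E_t$ has a limit $E_\infty$, and $F(z^t)\to E_\infty$.

**Step 3: Convergence of the iterates.** The Łojasiewicz inequality [13] states that if $F$ is real analytic near $\bar z$, then there are $\vartheta\in[\frac12,1)$ and $C$ such that, near $\bar z$,
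$$
|F(z)-F(\bar z)|^\vartheta\le C\|\nabla F(z)\|.
$$
We apply it within the affine hull of $X$. The limit points of $z^t$ form a compact set of fully supported profiles, on which $F=E_\infty$. Cover this set by finitely many such neighborhoods and take the largest exponent.

For large $t$ we have $\omega_t\le1$, and Step 2 gives $E_\infty-E_t\le C\omega_t^{1/\vartheta}$. Letting $T\to\infty$ in (8) yields $[\![d]\!]^2\le C\omega_t^{1/\vartheta}$. Then (6) and (7) yield $S_t\le C\omega_t^{1/\vartheta}$. Whenever $S_t>0$, concavity gives
$$
S_t^{1-\vartheta}-S_{t+1}^{1-\vartheta}\ge(1-\vartheta)S_t^{-\vartheta}\omega_t^2\ge\omega_t/C .
$$
Thus $\sum_t\omega_t<\infty$, and $z^t$ converges to some $y^\star$.

Since $d^t,e^t,v^t\to0$, we obtain $y^t\to y^\star$, $\theta^t\to\ell(y^\star)$ and $\phi^t\to\nabla f(y^\star)$. Hence $x^t\to b(y^\star)$ and $y^\star=\sigma(\nabla f(y^\star))$, so $y^\star$ is critical. $\square$

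### B.3 From Residuals to Gaps

*Proof of Theorem 4.2.* Convergence follows from Theorems B.1 and 4.1. By (5), the exact worst-case adversaries at $x^t$ are $\hat y=\sigma(g^t)$. Holding them fixed can only overestimate the value of a deviation. Lemmas A.1 and A.2 therefore give
$$
\begin{aligned}
\mathrm{Gap}(x^t)&\le\epsilon\,\mathrm{KL}\big(x^t,\sigma(\ell(\hat y))\big)\le\tfrac\epsilon2\|\theta^t-\ell(\hat y)\|_*^2\\
&\le\tfrac\epsilon2\Big(\|\theta^t-\ell(y^t)\|_*+\tfrac1\epsilon\|\phi^t-g^t\|_*\Big)^2\le\tfrac12(\epsilon+\epsilon^{-1})\rho_t^2 .
\end{aligned}
$$
Summing over $t$ gives the bound. $\square$

*Proof of Theorem 5.2.* The limit is a Nash equilibrium by Section A.2. By Lemma A.1(b) and (d), the total best-response gain at time $t$ is
$$
\epsilon\,\mathrm{KL}\big(x^t,\sigma(\ell(y^t))\big)+\tfrac1\tau\mathrm{KL}\big(y^t,\sigma(g^t)\big)\le\tfrac12(\epsilon+\tau^{-1})\rho_t^2 .
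$$
Now apply Theorem B.1. $\square$

**Remark B.4 (inexact updates).** Suppose both targets in (1) are evaluated with errors of $\|\cdot\|_*$-norm at most $\zeta$. Define $\xi^t$ using the perturbed target, so that Lemma B.2 and (7) are unchanged. The bound on $\|e^{k+1}\|_*$ gains $\alpha\zeta$, and the bound on $\|\xi^k\|_*$ gains $\zeta$.

Over the first $T$ iterations, Step 1 then holds with $Q$ replaced by $Q+(2+\tau)\zeta\sqrt{T/\Gamma}$. The true residual $g^k-\phi^k$ differs from $\xi^k+v^k$ by at most $\zeta$. For $N=2$ it follows that
$$
\frac1T\sum_{t<T}\mathrm{Gap}(x^t)\le C(\epsilon+\epsilon^{-1})L^4\Big(\frac{(1+M)^2}{T\min\{\alpha,\eta\}}+\zeta^2\Big)
$$
with an absolute constant $C$.

In a matrix game, we may thus run (1) from zero logits in finite precision and return the iterate with the smallest computed residual. This finds a profile with gap at most $\delta$ in time polynomial in the input size, $\epsilon$, $1/\epsilon$, $\tau$ and $1/\delta$.

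## C Proof of Theorem 4.4

**Step 1: The guarantee.** We have $U_1^\tau(x)\le U_1(x)\le U_1(x_1,x_2')+1$, and likewise with $x$ and $x'$ exchanged. So $\mathrm{TV}-\mathrm{CP}\le1$.

For the other bound, take $p=x_2'$ in the definition of $U_1^\tau(x)$, and $p=x_2$ in that of $U_1^\tau(x')$. This gives
$$
\mathrm{TV}-\mathrm{CP}\le\frac{J}{2\tau},\qquad J=\mathrm{KL}(x_2,x_2')+\mathrm{KL}(x_2',x_2).
$$
Let $y,y'$ be the adversaries of the two RQE, and let $\Delta$ denote differences between the two solutions of (4). Apply Lemma A.1(c) with $q=\sigma(\theta')$, first to agent 2 and then to the adversary in seat 1:
$$
J=\tfrac1\epsilon R(\Delta y_1,\Delta x_2),\qquad 0\le\tfrac1\epsilon R(\Delta y_1,\Delta y_2)-\tau R(\Delta y_1,\Delta x_2).
$$
Since $R(\Delta y_1,\Delta y_2)\le2$, we get $J\le2/(\epsilon^2\tau)$. Hence $\mathrm{TV}-\mathrm{CP}\le\kappa^{-2}$.

**Step 2: Constructing equilibria.** Consider a symmetric matrix game with no costs. Call a pair of actions $(\mathrm A,\mathrm B)$ *strict* if $\mathrm A$ uniquely maximizes $R(\cdot,\mathrm B)$ and $\mathrm B$ uniquely maximizes $R(\cdot,\mathrm B)-\kappa R(\cdot,\mathrm A)$.

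Take a small closed convex neighborhood of the profile in which both agents play $\mathrm A$ and both adversaries play $\mathrm B$. The logits in (4) are
$$
\tfrac1\epsilon R(\cdot,y_{-i})\qquad\text{and}\qquad\tfrac1\epsilon\big[R(\cdot,y_{-i})-\kappa R(\cdot,x_{-i})\big].
$$
For small $\epsilon$ and $\tau=\kappa/\epsilon$, the right side of (4) maps this neighborhood into itself. By Brouwer's theorem, there are solutions of (4) that tend to the pure profile as $\epsilon\to0$. They are RQE by Theorem 4.1.

**Step 3: Sharpness.** For $\kappa<1$, let $R$ be the $2\times2$ identity matrix. The pairs $(1,1)$ and $(2,2)$ are strict. For the resulting RQE, $U_1^\tau(x)\ge R(x_1,y_2)\to1$. Thus $\mathrm{TV}\to1$, while $\mathrm{CP}\to0$.

For $\kappa\ge1$, fix $0<\gamma<1/(4\kappa^2)$. Use four actions $\mathrm A_1,\mathrm A_2,\mathrm B_1,\mathrm B_2$ and the following symmetric reward.

| Actions | $k=l$ | $k\ne l$ |
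|---|---|---|
| $(\mathrm A_k,\mathrm A_l)$ | $1$ | $1-\kappa^{-2}+4\gamma$ |
| $(\mathrm A_k,\mathrm B_l)$ | $1-2\gamma$ | $1-\kappa^{-1}+2\gamma$ |
| $(\mathrm B_k,\mathrm B_l)$ | $1-3\gamma$ | $0$ |

All entries lie in $[0,1]$, and $\mathrm A_k$ uniquely maximizes $R(\cdot,\mathrm B_k)$. For $l\ne k$, the values of $R(\cdot,\mathrm B_k)-\kappa R(\cdot,\mathrm A_k)-(1-\kappa)$ at $\mathrm B_k,\mathrm A_k,\mathrm B_l,\mathrm A_l$ are
$$
(2\kappa-3)\gamma,\qquad-2\gamma,\qquad-2\kappa\gamma,\qquad(2-4\kappa)\gamma .
$$
The first is at least $-\gamma$ and the others are at most $-2\gamma$. So both pairs $(\mathrm A_k,\mathrm B_k)$ are strict.

The resulting RQE satisfy $\liminf\mathrm{TV}\ge1-2\gamma$ and $\mathrm{CP}\to1-\kappa^{-2}+4\gamma$. Letting $\gamma\to0$ completes the proof. $\square$

## D Proof of Theorem 5.1

### D.1 Preliminaries

An instance of Pure-Circuit consists of nodes and gates, with each node the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node so that all gates are satisfied:

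- A NOR gate has two inputs. Its output is $1$ if all inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [17, Theorem 2.1].

An *inverting purifier* is defined like PURIFY, except that a Boolean input is negated. We replace each PURIFY gate by an inverting purifier with two new output nodes, each followed by a one-input NOR gate. Any solution of the new instance restricts to a solution of the old one.

Let $\mathcal V$ be the new node set and $n=|\mathcal V|$. By taking disjoint copies, we may assume that $n$ exceeds any given constant. Asymptotic notation below refers to $n\to\infty$ with $\epsilon,\tau$ fixed, uniformly over instances and actions.

### D.2 The Game

Index the players modulo $3$. Each has $n^6$ *idle* actions, an *alarm* action $*$, and the actions in $\bar{\mathcal V}=\mathcal V\cup\{\circ\}$. Thus $A=n^6+n+2$. Define weights $W_i$ on pairs of actions as follows.

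- If $u$ is an input of a NOR gate with output $v$, set $W_1(v,u)=n^2$.
- For an inverting purifier with input $u$ and outputs $v,w$, set $W_1(v,u)=n^2$ and $W_1(w,u)=n^4$.
- For each $v\in\mathcal V$, set $W_2(v,v)=W_3(v,v)=n^2$.

All other weights are zero. The event feared by player $i$ is
$$
\mathcal N_i=\{a_{-i}:a_{i+1}=*,\ a_{i-1}\in\bar{\mathcal V}\},
$$
and the common reward is
$$
R(a)=-\sum_{i=1}^3\mathbf 1[a_{-i}\in\mathcal N_i]\,\big(n+W_i(a_i,a_{i-1})\big). \tag{10}
$$
At most one indicator is nonzero, so $|R|\le2n^4\le A$. The game has polynomial size.

### D.3 Decoding an Approximate RQE

Suppose $\mathrm{Gap}(x)\le A^{-4}\le n^{-24}$. Let $\hat x_i$ maximize $U_i^{\tau,\epsilon}(\cdot,x_{-i})$. This function is $\epsilon$-strongly concave in $\|\cdot\|_1$, so $\|x_i-\hat x_i\|_1=O(n^{-12})$. The saddle-point conditions give a distribution $p_i$ with
$$
\hat x_i(a)\propto e^{R(a,p_i)/\epsilon},\qquad p_i(a_{-i})\propto x_{-i}(a_{-i})\,e^{-\tau R(\hat x_i,a_{-i})}. \tag{11}
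$$

**Step 1: Agents are almost always idle.** Every idle action of player $i$ earns $-n\mathbf 1[a_{-i}\in\mathcal N_i]$, and no action earns more. By (11), the idle actions have equal and maximal probability under $\hat x_i$. Every action therefore has probability at most $n^{-6}$.

The non-idle actions thus have total mass $O(n^{-5})$ under both $\hat x_i$ and $x_i$. Each idle action has mass $(1-o(1))n^{-6}$ under $\hat x_i$.

**Step 2: Each agent responds to its own term.** By Step 1, $R(\hat x_i,a_{-i})=-n\mathbf 1[a_{-i}\in\mathcal N_i]+O(1/n)$. Hence
$$
p_i(a_{-i})=(1+o(1))\,\frac{x_{-i}(a_{-i})\,e^{\tau n\mathbf 1[a_{-i}\in\mathcal N_i]}}{Z_i},\qquad Z_i=1+(e^{\tau n}-1)\,x_{-i}(\mathcal N_i)\ge1. \tag{12}
$$
The terms of (10) with index $i\pm1$ vanish unless $a_{i+1}\in\bar{\mathcal V}$ or $a_{i-1}=*$. This event is disjoint from $\mathcal N_i$, so it has $p_i$-probability $O(n^{-5})$ by (12) and Step 1. Those terms therefore contribute $O(1/n)$ to $R(a,p_i)$ for every action $a$.

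Put $h_i(a)=n^6x_i(a)$, and let $p_i(*,u)$ be the $p_i$-probability that $a_{i+1}=*$ and $a_{i-1}=u$. Comparing $a$ with an idle action in (11) gives
$$
h_i(a)=(1+o(1))\exp\Big(-\frac1\epsilon\sum_{u\in\mathcal V}W_i(a,u)\,p_i(*,u)\Big)+O(n^{-6}). \tag{13}
$$

**Step 3: Each adversary concentrates on the feared event.** By (13), $h_i(*)$ and $h_i(\circ)$ equal $1+o(1)$, and every $h_i(a)$ is at most $1+o(1)$. Thus $x_{-i}(\mathcal N_i)\ge n^{-12}/2$, and so $Z_i=(1+o(1))e^{\tau n}x_{-i}(\mathcal N_i)$. By (12), for $u\in\mathcal V$,
$$
p_i(*,u)=(1+o(1))\frac{h_{i-1}(u)}{\sum_{u'\in\bar{\mathcal V}}h_{i-1}(u')}\in\Big[\frac{h_{i-1}(u)}{2n},\ 2h_{i-1}(u)\Big].
$$
Call $h_i(v)$ *high* if it is at least $1/2$, and *low* if it is at most $n^{-5}$. Let $I_i(v)=\sum_uW_i(v,u)h_{i-1}(u)$. For large $n$, (13) implies
$$
I_i(v)\le n^{-1/2}\ \Rightarrow\ h_i(v)\text{ is high},\qquad I_i(v)\ge n^{3/2}\ \Rightarrow\ h_i(v)\text{ is low}. \tag{14}
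$$

**Step 4: The gates are satisfied.** The *inputs* of $h_i(v)$ are the values $h_{i-1}(u)$ with $W_i(v,u)>0$. There are at most two, and their weights lie between $n^2$ and $n^4$. If all inputs are low, then $I_i(v)\le2/n$ and $h_i(v)$ is high. If some input is high, then $I_i(v)\ge n^2/2$ and $h_i(v)$ is low.

Players 2 and 3 therefore each negate the preceding player's high and low values. Whenever $h_1(v)$ is high or low, $h_3(v)$ has the same status.

Assign $1$ to $v$ if $h_3(v)$ is high, $0$ if it is low, and $\bot$ otherwise. Player 1 reads player 3, so the preceding observations verify every NOR gate, and every inverting purifier with a Boolean input.

It remains to show that each purifier, with input $u$ and outputs $v,w$, has a Boolean output. If $h_3(u)\le n^{-5/2}$, then $I_1(v)\le n^{-1/2}$, and (14) gives $v$ the value $1$. Otherwise $I_1(w)\ge n^{3/2}$, and (14) gives $w$ the value $0$. The assignment solves the instance and is computable from $x$ in polynomial time. $\square$

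## E Limitations

We analyze tabular proximal updates, not clipped updates with neural networks, and we report no experiments. All agents use the same $\epsilon$, $\tau$ and $\alpha$, and all adversaries use the same $\eta$. The polynomial bounds are not optimized.

The sequential setting requires independent local dynamics. Markov games with coupled transitions and per-state KL penalties are not covered.

Theorem 4.4 compares cross-play with the risk-adjusted training value, which can be well below the best joint return. Theorem 5.1 concerns inverse-polynomial accuracy and leaves constant accuracy open.
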